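# Enforcing Generalization with a Data-Free Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a change of representation can, on its own, prevent a large network from overfitting. The decodable information bottleneck gives a positive answer, but its optimal encoder is built from the true labeling function. We show that neither labels nor data are needed. For every sufficiently large fully connected ReLU architecture with finite-precision weights, over a broad range of depths, we construct one stochastic encoder that turns *every* empirical risk minimizer into an Occam learner. A task on $n$ bits computed by a formula of size $|t|$ is learned from $O(|t|\log n/\varepsilon)$ examples, however large the network is. More generally, an encoder can confine the network to any prescribed hypothesis class, and so give it that class's optimal rate under arbitrary label noise. The results are unconditional. With unrestricted predictors, every representation needs exponentially many examples even to learn one unknown input coordinate.

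## 1 Introduction

A large neural network can fit arbitrary labels [2], so its empirical risk minimizers (ERMs) usually include predictors that fail on test data. The standard remedies act on the learner, through its size, its objective or its optimizer. Dubois, Kiela, Schwab and Vedantam [1] proposed acting on the inputs. They asked for a representation under which all ERMs in a given family $\mathcal V$ generalize, no matter how complex $\mathcal V$ is.

Their decodable information bottleneck (DIB) achieves this by making examples of the same class indistinguishable to $\mathcal V$. Such an encoder has already solved the classification problem. Later work replaces labels by known invariances [3], but then the sample complexity is the number of equivalence classes of inputs. If the label may be any one of $n$ input bits, there are $2^n$ classes.

This barrier looks unavoidable. An encoder that does not know the task must keep every bit readable. A large network should then be able to read enough bits to recognize its training examples.

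We get around it by making each feature expensive to read. Any one hypothesis can be decoded from our representation, but the decoder must store a key that fills a constant fraction of the network. No setting of the weights can use more than a constant number of hypotheses. We obtain the following results.

- **Any inductive bias can be imposed through the inputs.** Given a class $\mathcal H$, a data-free encoder makes every network behave like a function of $O(1)$ members of $\mathcal H$, while every member remains representable (Theorems 1 and 2).
- **Network size drops out of generalization.** The generalization gap is $O(\sqrt{\mathrm{vc}(\mathcal H)/M})$ from $M$ examples, up to an exponentially small term. This holds uniformly over the networks, for every distribution (Corollary 1).
- **One encoder serves all simple tasks.** Without being given $\mathcal H$, it makes every ERM adapt to the complexity of the target (Theorem 3).
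- **Restricting the decoder is essential.** No representation has these properties for unrestricted predictors (Proposition 1).

These are existence results. The constants are very large, and we do not claim that gradient descent finds the ERMs.

## 2 Problem Statement and Background

Proofs are in Appendix B. Logarithms are base 2 unless written $\ln$.

### 2.1 Problem Set-Up: The Two-Player Game Without Labels

We use the game of [1], except that Bob is not told the task.

1. Alice announces a family $\mathcal V$ of predictors $f:\mathcal Z\to[0,1]$ and a loss $\ell$.
2. Bob publishes an encoder $P_{Z|X}$ from $\mathcal X=\{0,1\}^n$ to the finite set $\mathcal Z$.
3. Alice receives $M$ i.i.d. pairs $(x_i,y_i)\in\mathcal X\times\{0,1\}$ from an arbitrary distribution and picks any ERM $\hat f\in\arg\min_{f\in\mathcal V}\hat R(f)$.

As in [1], both risks average over the encoder's noise:
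$$\ell_f(x,y)=\mathbb E_{Z\sim P_{Z|x}}\,\ell(f(Z),y),\qquad R(f)=\mathbb E\,\ell_f(X,Y),\qquad \hat R(f)=\frac1M\sum_i\ell_f(x_i,y_i).$$

We assume that $\ell$ takes values in $[0,1]$ and that $\ell(y,y)=0$. Examples are the 0–1 loss, the squared loss and the *clipped log loss*. For the last, fix $0<\tau\le1/16$ and read a prediction $a$ as giving probability $\tau+(1-2\tau)a$ to label 1. If $p$ is the probability given to the true label, the loss is $\ln\frac{1-\tau}{p}\big/\ln\frac{1-\tau}{\tau}$.

A *hypothesis family of size $s\ge2$* is a Boolean formula $h(\theta,x,\omega)$ over AND, OR and NOT with at most $s$ leaves. Each of $\theta,x,\omega$ has at most $s$ bits. We write $h_\theta(x)$ for the random bit obtained from uniform coins $\omega$, and $\mathcal H=\{h_\theta\}$. The family is *deterministic* if it ignores $\omega$.

Every class on $\mathcal X$ has some size. For halfspaces, DNFs and constant-depth threshold networks, the size is polynomial in the description length.

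### 2.2 Sufficiency, Minimality, and Decodable Information

The information bottleneck (IB) [4] seeks a representation that keeps the information about $Y$ and minimizes $I[X;Z]$. DIB measures both quantities through $\mathcal V$. A representation is *$\mathcal V$-sufficient* if some $f\in\mathcal V$ attains the best possible risk. It is *$\mathcal V$-minimal* if, in addition, $\mathcal V$ cannot predict arbitrary relabelings within a class. For deterministic labels, these conditions make all ERMs optimal [1, Theorem 1]. IB corresponds to the family $\mathcal U$ of all predictors.

### 2.3 Randomized Encodings

We use one result from information-theoretic cryptography.

**Fact 1** (Ishai and Kushilevitz [5]; see also [6]). *Let $\varphi$ have a formula with $m$ leaves. There is a polynomial map $\mathrm{RE}(a,\zeta)$ over $\mathbb F_2$, of total degree at most 3, with $O(m^2)$ outputs and $O(m^2)$ random bits $\zeta$, such that:*

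- *for uniform $\zeta$, the law of $\mathrm{RE}(a,\zeta)$ depends only on $\varphi(a)$;*
- *$\varphi(a)$ is the determinant of a fixed arrangement of the outputs and constants in an $O(m)\times O(m)$ matrix.*

## 3 Methods

### 3.1 Confining a Predictive Family

Bob wants Alice to have access to all of $\mathcal H$ and to little else.

**Definition 1.** An encoder *$(q,\eta)$-confines $\mathcal V$ to $\mathcal H$* if the following hold.

(i) For every $\theta$ there is $f_\theta\in\mathcal V$ such that, for every $x$, the law of $f_\theta(Z)$ given $X=x$ is that of $h_\theta(x)$.

(ii) For every $f\in\mathcal V$ there are distinct $\theta_1,\dots,\theta_m$ with $m\le q$, and $g:\{0,1\}^{m+1}\to[0,1]$, such that
$$\big|\ell_f(x,y)-\mathbb E\,g\big(h_{\theta_1}(x),\dots,h_{\theta_m}(x),y\big)\big|\le\eta\qquad\text{for all }x,y.\tag{1}$$
Here the $m$ hypotheses use independent coins.

The encoder has two stages, both specified in Appendix B.1.

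The first stage maps $x$ to a random binary matrix $\mu(x)$. For each $\theta$, one linear combination $\lambda_\theta^\top\mu(x)$ of its rows yields $h_\theta(x)$ through a map $\mathrm{out}_\theta$. Any $q$ linear combinations reveal at most $q$ hypotheses.

The second stage masks the rows. Bob draws one uniform key $K_i\in\mathbb F_2^\kappa$ per row, once and for all. Each use of the encoder draws a fresh seed $\sigma$ for a linear hash function $\Phi_\sigma$ and outputs
$$Z=(\sigma,C),\qquad C_i=\mu_i(x)+\Phi_\sigma(K_i).\tag{2}$$
Write $K_\lambda=\sum_i\lambda_iK_i$. By linearity, $h_\theta$ can be decoded with a single $\kappa$-bit key:
$$f_\theta(\sigma,C)=\mathrm{out}_\theta\big(\lambda_\theta^\top C+\Phi_\sigma(K_{\lambda_\theta})\big).\tag{3}$$

Our main theorem says that a predictor with room for $q$ keys can do no better than to store $q$ keys.

**Theorem 1.** *Let $\mathcal H$ have size $s$, and let $q\ge1$ be an integer. There is an integer $G\le s^{O(q^2)}$ with the following property. Let $\kappa=kw^2$, where $k\ge1$ and $w\ge4G^2$ is a multiple of $G$. Let $\mathcal V$ be any family, fixed before the keys are drawn, with*
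$$\log|\mathcal V|\le(q+\tfrac14)\kappa .$$
*With probability at least $1-2^{-\kappa/4}$ over the keys, the encoder (2) satisfies (ii) with $\eta=2^{-s}$. It satisfies (i) whenever $\mathcal V$ contains the decoders (3).*

The theorem places no limit on computation. Since (ii) covers every $f\in\mathcal V$, the keys can be public.

**Case study: neural networks.** Fix a number format, meaning a set of at most $2^b$ reals that contains $0$ and $\pm1$. Let $\mathrm{MLP}(W,L)$ be the fully connected ReLU networks with $W$ inputs, $L$ hidden layers of width $W$, and one output clipped to $[0,1]$. All weights and biases lie in the format, and arithmetic is exact. From now on, $c$ denotes a sufficiently large constant that depends only on $b$.

**Theorem 2.** *Let $\mathcal H$ have size $s$, and suppose*
$$c\log^2W\le L\le W/s^{c}.\tag{4}$$
*Then some encoder $(216b,\,2^{-s})$-confines $\mathrm{MLP}(W,L)$ to $\mathcal H$. It can be sampled, with exponentially small failure probability, and evaluated in time polynomial in $W$.*

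### 3.2 Confinement and Generalization

**Corollary 1.** *Under (4), let $\mathcal H$ be deterministic with VC dimension $\mathrm{vc}\ge1$, and use the encoder of Theorem 2. For every distribution of $(X,Y)$, with probability at least $1-\delta$,*
$$\sup_{f\in\mathrm{MLP}(W,L)}|R(f)-\hat R(f)|\le\varepsilon:=c\sqrt{\frac{\mathrm{vc}+\log(2/\delta)}{M}}+2^{1-s}.$$
*In particular, every ERM satisfies $R(\hat f)\le\min_{h\in\mathcal H}\mathbb E\,\ell(h(X),Y)+2\varepsilon$.*

For the 0–1 loss, no learner on the raw inputs improves on the worst-case rate $\sqrt{\mathrm{vc}/M}$ [7, Theorem 6.8]. Alice also need not average over the noise exactly. By Hoeffding's inequality, $O(\log(2|\mathcal V|/\delta)/\varepsilon^2)$ re-encodings of her $M$ examples estimate $\hat R$ uniformly to within $\varepsilon$.

In the language of DIB, this representation is $\mathcal V$-sufficient for all tasks in $\mathcal H$ at once. It is also nearly $\mathcal V$-minimal on samples: applying the corollary to fair-coin labels shows that no network fits them more than $\varepsilon$ better than chance. Yet if $\mathcal H$ contains the coordinate functions, then $Z$ determines $X$. In Shannon's sense, nothing has been compressed.

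### 3.3 A Universal Representation

Bob can also do without $\mathcal H$. Let $|t|$ be the smallest number of leaves in a formula for $t:\{0,1\}^n\to\{0,1\}$.

**Theorem 3.** *Let $s\ge\max(n,2)$ and assume (4). There is one encoder with the following property. For every distribution of $X$ and every labeling $Y=t(X)$ with $|t|\le s$, with probability at least $1-\delta$, every ERM in $\mathrm{MLP}(W,L)$ satisfies*
$$R(\hat f)\le c\left(\frac{|t|\log(2n)+\log(1/\delta)}{M}+2^{-s}\right).$$

This is the guarantee of the Occam learner that searches for a shortest consistent formula [8]. Alice obtains it with no regularizer and no tie-breaking rule. When $L\le\sqrt W$, the range $s$ can be a fixed power of $W$.

The proof attaches a tiny amount of noise to each formula, with more noise for larger formulas. Like the optimality theorem of [1], it concerns deterministic labels and exact ERMs. Corollary 1 needs neither restriction.

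### 3.4 Why the Predictive Family Matters

**Proposition 1.** *Let $X$ be uniform, let $\ell$ be the clipped log loss, and let $\mathcal V=\mathcal U$. For every encoder and every $M\le\exp(n/32)$, there is a task $Y=X_j$ on which the worst ERM has expected risk at least $\ln(15/11)/\ln(1/\tau)$.*

For the same $n$ tasks, Corollary 1 gives any fixed accuracy with $O(\log n)$ examples. So the gap in sample complexity between the settings of DIB and IB can be doubly exponential.

For a deterministic encoder, the bad ERM in the proof is a lookup table with at most $M$ entries. Randomness is therefore necessary whenever $\mathcal V$ contains such tables.

The constant in Corollary 1 is exponential in $q$, and confinement alone cannot avoid this. Suppose $\mathcal V$ can compute every Boolean function of $X_1,\dots,X_q$. Take $X$ uniform, $Y=X_1$ and $M\le2^{q-1}$. The predictor that is correct exactly on the patterns seen in training is an ERM with error at least $1/2$.

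## 4 Other Related Work

**Typical interpolators.** Buzaglo et al. [9] show that a uniformly random interpolating quantized network generalizes when a narrow teacher exists. Madhow and Wang [10] treat continuous weights. These results use the raw inputs, cover typical interpolators, and have bounds that grow with the width. We change the inputs and obtain bounds for the worst ERM that do not grow with the network.

**Label-free representations.** Reductions between learning problems [11, 12] embed one class in another, so that the first becomes representable. Universal features [13] are short codes from which every task in a class can be decoded. Both address versions of property (i). Property (ii) is what controls all other predictors. It was obtained in [1, 3] only by making inputs indistinguishable.

**Cryptography.** Our encoder is a form of functional encryption, and several ingredients come from that field.

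- Reducing general functions to low degree by randomized encodings, for boundedly many decoders, follows Gorbunov, Vaikuntanathan and Wee [14].
- Deriving keys as linear combinations is standard in inner-product encryption [15].
- Security from keys that are too large to store underlies bounded-storage, big-key and white-box cryptography [16, 17, 18].
- Functional encryption against storage-bounded adversaries is studied in [19, 20].
- Lemma 2 adapts a list-decoding argument for quadratic forms [21].

Here the number of usable keys is not assumed. It follows from the size of the same family that must contain the honest decoders, and the guarantee must cover arbitrary linear combinations of keys.

## 5 Conclusion and Future Work

A representation can enforce generalization with no knowledge of the task. It suffices to match it to the capacity of the downstream family, and it need not discard any information.

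Three questions remain open. The first is whether comparable encoders exist for which gradient descent finds a good predictor. The second is whether formula size can be replaced by circuit size without computational assumptions. The third is whether Theorem 2 extends to constant depth or to weights of unbounded precision.

## A Notation and Standard Facts

The degree of a function on a vector space over $\mathbb F_2$ is the degree of its multilinear representation. For vector-valued functions it is the maximum over coordinates. Invertible affine changes of variables preserve it. For binary matrices, $\langle\alpha,\mu\rangle$ is the entrywise inner product modulo 2.

Besides Fact 1, we use three standard results.

**Fact 2** [22]. The $m\times m$ determinant over $\mathbb F_2$ has fan-in-two circuits of size $m^{O(1)}$ and depth $O(\log^2m)$.

**Fact 3** [23]. The value of a variable-free Boolean formula, given as a parenthesized string of length $m$, is computed by a formula of size $m^{O(1)}$.

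**Fact 4** [7, Theorem 6.8]. For a class of sets of VC dimension $D$, with probability at least $1-\delta$, all empirical frequencies are within $O\big(\sqrt{(D+\log(2/\delta))/M}\big)$ of their probabilities.

## B Theoretical Results and Proofs

### B.1 Theorem 1

#### B.1.1 Lemmas for Theorem 1

We begin with the first stage of the encoder.

**Lemma 1.** *There are $T,N\le s^{O(q^2)}$, vectors $\lambda_\theta\in\mathbb F_2^T$, maps $\mathrm{out}_\theta:\mathbb F_2^N\to\{0,1\}$ and random matrices $\mu(x)\in\mathbb F_2^{T\times N}$ with the following properties.*

*(a) $\mathrm{out}_\theta(\lambda_\theta^\top\mu(x))$ has the law of $h_\theta(x)$. The map $\mathrm{out}_\theta$ has a circuit of size $s^{O(q^2)}$ and depth $O_q(\log^2s)$.*

*(b) For every subspace $\Lambda\subseteq\mathbb F_2^T$ of dimension at most $q$, there are distinct $\theta_1,\dots,\theta_m$ with $m\le q$, and a randomized map $\mathrm{Sim}$, such that for every $x$*
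$$(\lambda^\top\mu(x))_{\lambda\in\Lambda}\ \overset{d}{=}\ \mathrm{Sim}\big(h_{\theta_1}(x),\dots,h_{\theta_m}(x)\big),$$
*where the hypotheses use independent coins.*

*Proof.* **Construction.** Let $\nu(\theta)\in\mathbb F_2^{T-1}$ list the multilinear monomials in $\theta$ of degrees $1,\dots,q$, and put $\lambda_\theta=(1,\nu(\theta))$. Then $T\le(s+1)^q$.

Any $q+1$ distinct vectors $\lambda_\theta$ are linearly independent. Indeed, a product of $q$ literals equals 1 at one of the $q+1$ parameters and 0 at the others. Such a product is a linear function of $\lambda_\theta$.

For $\xi\in\mathbb F_2^{T-1}$, define $\varphi(\xi,x,\omega)=h(\theta,x,\omega)$ if $\xi=\nu(\theta)$ for some $\theta$, and $\varphi=0$ otherwise. The degree-one coordinates of $\xi$ give the only candidate for $\theta$, so $\varphi$ has a formula of size $s+O(qT)$. Let $\mathrm{RE}$ be its encoding from Fact 1.

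Draw independent uniformly random maps $\omega(\xi)$ and $\zeta(\xi)$ of degree at most $q$, and set
$$P(\xi)=\mathrm{RE}\big((\xi,x,\omega(\xi)),\zeta(\xi)\big).$$
This map has degree at most $3q$. Draw independent uniformly random maps $Q_1,\dots,Q_{T-1}$ of degree at most $3q-1$, with the same domain and codomain as $P$. The rows of $\mu(x)$ are the coefficient vectors of
$$\mu_0=P+\sum_{i\ge1}\xi_iQ_i,\qquad \mu_i=Q_i\quad(i\ge1)$$
in the space of maps of degree at most $3q$. That space has dimension $N\le s^{O(q^2)}$. For every $a\in\mathbb F_2^{T-1}$,
$$(1,a)^\top\mu(x)=P+\sum_i(\xi_i+a_i)Q_i.\tag{5}$$

**Part (a).** Take $a=\nu(\theta)$. Evaluating (5) at $\xi=a$ gives $P(a)$. The determinant in Fact 1 then gives $h(\theta,x,\omega(a))$, and $\omega(a)$ is uniform. Let $\mathrm{out}_\theta$ perform these two steps. Evaluation is linear in the coefficients, so Fact 2 gives the circuit bounds.

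**Part (b).** Let $A=\{a:(1,a)\in\Lambda\}$. If $A$ is empty, the combinations involve only the $Q_i$, and we take $m=0$. Otherwise $A$ is an affine space of dimension at most $q-1$, and the vectors $(1,a)$ with $a\in A$ span $\Lambda$. It suffices to simulate the maps (5) jointly for $a\in A$.

We first show that their joint law given $P$ depends only on $P|_A$. Suppose $P'$ has degree at most $3q$ and agrees with $P$ on $A$. Choose affine coordinates in which $A$ is the common zero set of some of the coordinate functions, say $\phi_1,\phi_2,\dots$. In these coordinates, every monomial of $P+P'$ contains one of the $\phi_j$. Hence
$$P'=P+\sum_j\phi_jU_j,\qquad\deg U_j\le3q-1.$$
Let $\beta_{ji}$ be the linear coefficients of $\phi_j$. Since $\phi_j$ vanishes on $A$, we have $\phi_j(\xi)=\sum_i\beta_{ji}(\xi_i+a_i)$ for every $a\in A$. Therefore, simultaneously for all $a\in A$,
$$P'+\sum_i(\xi_i+a_i)Q_i=P+\sum_i(\xi_i+a_i)\Big(Q_i+\sum_j\beta_{ji}U_j\Big).$$
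This translation preserves the law of $(Q_i)$, which proves the claim.

It remains to simulate $P|_A$. Every function on $A$ extends to one of degree at most $\dim A\le q$. Restriction to $A$ is thus a surjective linear map, so the pairs $(\omega(a),\zeta(a))$, for $a\in A$, are independent and uniform. By Fact 1, $P|_A$ can be sampled from the independent bits $\varphi(a,x,\omega(a))$.

Such a bit is zero unless $a=\nu(\theta)$ for some $\theta$, in which case it has the law of $h_\theta(x)$. By the linear independence above, $\Lambda$ contains at most $q$ of the vectors $\lambda_\theta$. ∎

Next we define the hash function. Set
$$\rho=TN+s,\qquad r=2\rho+2,\qquad G=8(q+1)rN.$$
View a key $K\in\mathbb F_2^\kappa$ as $k$ matrices $K^1,\dots,K^k$ of size $w\times w$. Split the row indices into $G$ equal groups $I_1,\dots,I_G$. The seed $\sigma=(u,v,B)$ is uniform, with $u,v\in\mathbb F_2^w$ and $B\in\mathbb F_2^{N\times kG}$. Define
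$$\pi_{l,j}=\sum_{i\in I_j}v_i\,(K^lu)_i,\qquad\Phi_\sigma(K)=B\pi\in\mathbb F_2^N.\tag{6}$$
This is linear in $K$. For a tuple of keys $\Delta=(\Delta_1,\dots,\Delta_N)$, put
$$\chi_\Delta(\sigma)=(-1)^{\sum_a\Phi_\sigma(\Delta_a)_a}.$$
Then $\chi_\Delta\chi_{\Delta'}=\chi_{\Delta+\Delta'}$.

**Lemma 2.** *For every function $\psi$ of the seed with $|\psi|\le1$, the list*
$$\mathcal L(\psi)=\{\Delta:\ |\mathbb E_\sigma\,\psi\chi_\Delta|>2^{-\rho}\}$$
*satisfies $\log|\mathcal L(\psi)|\le r+G+\frac{\kappa}{4(q+1)}$.*

*Proof.* A tuple $\Delta$ consists of $NkG$ blocks $\Delta_{a,l,j}$ of size $(w/G)\times w$. The block $\Delta_{a,l,j}$ holds the rows $I_j$ of the $l$-th matrix of $\Delta_a$. Call group $j$ *heavy* if one of its blocks has rank at least $2r$. Let $\mathcal E$ be the set of tuples with fewer than $r$ heavy groups.

**Tuples outside $\mathcal E$ have small bias.** The exponent of $\chi_\Delta$ is $v^\top Du$, where the rows $I_j$ of $D$ form the matrix
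$$D_j=\sum_{a,l}B_{a,(l,j)}\,\Delta_{a,l,j}.$$
Averaging over $v$ and then $u$ gives $\mathbb E\chi_\Delta=\mathbb E_B\,2^{-\operatorname{rank}D}$.

The matrices $D_j$ are independent. If $j$ is heavy, flipping one entry of $B$ changes $D_j$ by a matrix of rank at least $2r$. Hence $\operatorname{rank}D_j\ge r$ with probability at least $1/2$. For $\Delta\notin\mathcal E$ we get $\Pr[\operatorname{rank}D<r]\le2^{-r}$, and so
$$0\le\mathbb E\chi_\Delta\le2^{1-r}=\tfrac12\,2^{-2\rho}.\tag{7}$$

**The set $\mathcal E$ is small.** There are at most $2^G$ choices of heavy groups, and each group contains $N\kappa/G$ bits. Every block in the other groups is a product of a $(w/G)\times2r$ matrix and a $2r\times w$ matrix. Such a block is described by $4rw$ bits. Using $w\ge4G^2$,
$$\log|\mathcal E|\le G+\frac{rN\kappa}{G}+4rw\cdot NkG\le G+\frac{2rN\kappa}{G}=G+\frac{\kappa}{4(q+1)}.$$

**Few translates of $\mathcal E$ cover the list.** Assume the list is nonempty. Take a maximal subset $\Delta^1,\dots,\Delta^m$ of it whose pairwise sums lie outside $\mathcal E$. For suitable signs, Cauchy–Schwarz and (7) give
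$$m2^{-\rho}<\mathbb E\Big[\psi\sum_i\pm\chi_{\Delta^i}\Big]\le\sqrt{m+\tfrac12m^22^{-2\rho}}.$$
Thus $m<2^{2\rho+1}<2^r$. By maximality, the sets $\Delta^i+\mathcal E$ cover the list. ∎

#### B.1.2 Proof Intuition

A predictor need not store keys explicitly, so we must say which keys it knows.

1. Each predictor defines a short list of candidate keys, independently of Bob's draw.
2. It is so unlikely that $q+1$ independent keys all fall in one list that this happens for no predictor in $\mathcal V$.
3. A Fourier expansion shows that a predictor can use $\lambda^\top\mu$ only if $\lambda$ lies in the span of the combinations whose keys are on its list.

#### B.1.3 Formal Proof

For (i), the argument of $\mathrm{out}_\theta$ in (3) equals $\lambda_\theta^\top\mu(x)$. Apply Lemma 1(a).

For (ii), fix $f$ and $y$, and expand in characters of $C$:
$$\ell(f(\sigma,C),y)=\sum_{\alpha\in\mathbb F_2^{T\times N}}\psi_{f,y,\alpha}(\sigma)(-1)^{\langle\alpha,C\rangle},\qquad|\psi_{f,y,\alpha}|\le1.$$

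**Step 1.** Let $\mathcal K_f\subseteq\mathbb F_2^\kappa$ consist of all components of all tuples in the lists $\mathcal L(\psi_{f,y,\alpha})$, over all $y$ and $\alpha$. This set does not depend on the keys. By Lemma 2,
$$T+\log|\mathcal K_f|\le T+1+TN+\log N+r+G+\frac{\kappa}{4(q+1)}\le2G+\frac{\kappa}{4(q+1)}\le\frac{\kappa}{2(q+1)}.$$
The second inequality holds because $T$, $TN$ and $1+\log N$ are each at most $\rho$. The third holds because $\kappa\ge16G^4\ge8(q+1)G$.

**Step 2.** Let $\Lambda_f=\operatorname{span}\{\lambda:K_\lambda\in\mathcal K_f\}$. For fixed linearly independent $\lambda^0,\dots,\lambda^q$, the keys $K_{\lambda^0},\dots,K_{\lambda^q}$ are independent and uniform. A union bound over $f$ and these vectors gives
$$\Pr[\exists f\in\mathcal V:\dim\Lambda_f>q]\le\sum_{f\in\mathcal V}\big(2^{T-\kappa}|\mathcal K_f|\big)^{q+1}\le2^{(q+\frac14)\kappa+\frac\kappa2-(q+1)\kappa}=2^{-\kappa/4}.$$
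Fix keys for which every $\Lambda_f$ has dimension at most $q$.

**Step 3.** For a fixed matrix $\mu$, let $F_y(\mu)\in[0,1]$ be the loss of $f$ on the masked matrix (2), averaged over $\sigma$. Write $\alpha^1,\dots,\alpha^N$ for the columns of $\alpha$, and let $\Delta(\alpha)=(K_{\alpha^1},\dots,K_{\alpha^N})$. Linearity of the hash gives
$$\langle\alpha,C\rangle=\langle\alpha,\mu\rangle+\sum_a\Phi_\sigma(K_{\alpha^a})_a,$$
and therefore
$$F_y(\mu)=\sum_\alpha(-1)^{\langle\alpha,\mu\rangle}\,\mathbb E_\sigma\big[\psi_{f,y,\alpha}\,\chi_{\Delta(\alpha)}\big].\tag{8}$$

Let $\bar F_y(\mu)$ be the average of $F_y(\mu+\mu')$ over all $\mu'$ whose columns are orthogonal to $\Lambda_f$. It lies in $[0,1]$ and depends only on $(\lambda^\top\mu)_{\lambda\in\Lambda_f}$.

This averaging deletes from (8) exactly the terms in which some column $\alpha^a$ lies outside $\Lambda_f$. For such a term $K_{\alpha^a}\notin\mathcal K_f$, so $\Delta(\alpha)\notin\mathcal L(\psi_{f,y,\alpha})$. Its absolute value is therefore at most $2^{-\rho}$. Summing over $\alpha$,
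$$|F_y(\mu)-\bar F_y(\mu)|\le2^{TN-\rho}=2^{-s}\qquad\text{for all }\mu,y.$$

Finally, $\ell_f(x,y)=\mathbb E\,F_y(\mu(x))$. Apply Lemma 1(b) to $\Lambda_f$, and let $g(a,y)$ be the expectation of $\bar F_y$ on the output of $\mathrm{Sim}(a)$. This gives (1). ∎

### B.2 Neural Networks (Theorem 2)

Fix $q=216b$. This determines $T,N,G\le s^{O_b(1)}$. Let $k=\lfloor L/2\rfloor$, and let $w$ be the largest multiple of $G$ that is at most $W/5$. By (4), $k\ge L/3$ and $w\ge\max(W/6,4G^2)$. Thus $\kappa\ge LW^2/108$, and
$$\log|\mathrm{MLP}(W,L)|\le b\big(L(W^2+W)+W+1\big)\le2bLW^2\le q\kappa.$$
The representation has $2w+NkG+TN\le W$ bits, and we pad it with zeros. Its construction clearly takes polynomial time. By Theorem 1, it remains to implement each decoder (3).

We use only the weights and biases $0,\pm1$. A ReLU with weight 1 carries a nonnegative value to the next layer. Write $K=K_{\lambda_\theta}$ and $J=\lceil2\log w\rceil$.

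1. **Large values.** Two copies of a value can be doubled by replacing each with their sum. In $O(J)$ layers, compute $2^J(1-v_i)$ for every $i$, and store the constants $2,4,\dots,2^J$.

2. **Key layers.** For $l=1,\dots,k$, use one layer to compute, over the integers,
$$\mathrm{ReLU}\big((K^lu)_i-2^J(1-v_i)\big)=v_i\,(K^lu)_i\qquad(i\le w).$$
The next layer adds these values within each group and stores the $G$ sums, while it processes $K^{l+1}$. After $k+1$ layers we hold $kG$ integers in $[0,2^J]$. Their parities are the bits $\pi_{l,j}$ of (6).

3. **Parities.** For $j\ge1$, the map $a\mapsto|a-2^j|$ sends $[0,2^{j+1}]$ to $[0,2^j]$ and preserves parity. It takes two ReLU layers. Apply it for $j=J,\dots,1$. The result $a$ lies in $\{0,1,2\}$, and its parity is $1-|a-1|$.

4. **Output.** Compute $\mathrm{out}_\theta(\lambda_\theta^\top C+B\pi)$. By Lemma 1(a), this is a Boolean circuit of size $Ls^{O_b(1)}$ and depth $O_b(\log^2W)$. Implement AND as $\mathrm{ReLU}(a+a'-1)$ and NOT as $\mathrm{ReLU}(1-a)$.

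At most $4w\le4W/5$ units per layer hold $u$, the two copies of each $2^J(1-v_i)$, and the current row values. Everything else needs $Ls^{O_b(1)}+O(J)$ units, which is at most $W/5$ by (4). The depth is $k+O_b(\log^2W)\le L$, again by (4). Any remaining layers copy the output. ∎

### B.3 Uniform Convergence (Corollary 1)

Let $\mathcal S$ be the class of sets
$$\{(x,y):(h_{\theta_1}(x),\dots,h_{\theta_q}(x),y)\in E\},\qquad E\subseteq\{0,1\}^{q+1},$$
where repeated parameters are allowed. By Sauer's lemma, $\mathcal S$ has at most $2^{2^{q+1}}(em/\mathrm{vc})^{q\cdot\mathrm{vc}}$ traces on $m\ge\mathrm{vc}$ points. So its VC dimension is $O(2^q+q\log(2q)\,\mathrm{vc})$.

Each approximant in (1) is an average of indicators of sets in $\mathcal S$, because $g=\int_0^1\mathbb 1[g>a]\,da$. Fact 4 therefore bounds its deviation uniformly. Replacing it by $\ell_f$ costs at most $2\cdot2^{-s}$.

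For the statement about ERMs, compare $\hat f$ with the decoder of the best $h\in\mathcal H$, which belongs to the family by (i). ∎

### B.4 The Universal Representation (Theorem 3)

**The family.** Let $q=216b$ and $J=\lceil\log s\rceil$, and fix a level $0\le j\le J$. Any formula with at most $2^j$ leaves can be padded to exactly $2^j$ leaves, with negations only at the leaves. It is then a string $\vartheta$ of $O(2^j\log(2n))$ bits. Substitute the values of the literals and apply Fact 3. This gives a formula $U_j(\vartheta,x)$ of size $s^{O(1)}$ that evaluates $\vartheta$ at $x$. Its behavior on malformed strings does not matter.

Define noise rates by
$$p_{J+1}=2^{-s},\qquad p_j=p_{j+1}^{\,q+1}\quad(0\le j\le J).$$
For $\theta=(j,\vartheta)$, let $h_\theta(x)$ be $U_j(\vartheta,x)$, flipped with probability $p_j$. Unused bits of $\theta$ are ignored, and an invalid level is read as $J$.

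A flip is the AND of $\log(1/p_j)\le s(q+1)^{J+1}=s^{O_b(1)}$ coins. Hence this family has a size $s'=s^{O_b(1)}$, which we take to be at least $\log(1/p_0)$. For large enough $c$, condition (4) lets us apply Theorem 2 with $s'$. We obtain an encoder that $(q,p_0)$-confines the networks to this family.

**The ERM has tiny training loss.** Let $j$ be the smallest level with $2^j\ge|t|$. The level-$j$ decoder of $t$ errs with probability $p_j$ on every input. So every ERM $\hat f$ has $\hat R(\hat f)\le p_j$.

**Complex hypotheses cannot help.** Apply (1) to $\hat f$. Call one of its hypotheses *low* if its level is at most $j$, and *high* otherwise. Let $\mathbf a(x)$ be the vector of noiseless values of the low hypotheses. Maximize over all values $\mathbf a'$ of the high ones to define
$$\bar g(x,y)=\max_{\mathbf a'}g(\mathbf a(x),\mathbf a',y).$$

Each low hypothesis is unflipped with probability at least $1/2\ge p_{j+1}$. Each high hypothesis takes either value with probability at least $p_{j+1}$. The coins are independent, so the maximizing pattern occurs with probability at least $p_{j+1}^q$. In the other direction, some low hypothesis is flipped with probability at most $qp_j$. Together with (1) and $p_0\le p_j$, this gives, for all $x$ and $y$,
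$$p_{j+1}^{\,q}\,\bar g(x,y)-p_j\ \le\ \ell_{\hat f}(x,y)\ \le\ \bar g(x,y)+(q+1)p_j.\tag{9}$$
Averaging the left inequality over the training set,
$$\frac1M\sum_i\bar g(x_i,y_i)\le\frac{2p_j}{p_{j+1}^{\,q}}=2p_{j+1}\le2^{1-s}.\tag{10}$$

**Simple hypotheses generalize.** Every set $\{\bar g>a\}$ is specified by at most $q$ noiseless hypotheses of level at most $j$ and by a subset of $\{0,1\}^{q+1}$. All such sets form a class $\mathcal S$ that does not depend on the sample, with $\log|\mathcal S|=O_b(|t|\log(2n))$.

By the multiplicative Chernoff bound, a set of probability $p$ has empirical frequency below $p/2$ with probability at most $\exp(-Mp/8)$. So with probability at least $1-\delta$, every $S\in\mathcal S$ satisfies
$$\Pr[S]\le2\,\widehat{\Pr}[S]+\frac{8\ln(|\mathcal S|/\delta)}{M}.$$
Integrating over $a\in[0,1]$ and using (10),
$$\mathbb E\,\bar g(X,Y)\le2^{2-s}+\frac{8\ln(|\mathcal S|/\delta)}{M}.$$
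The right inequality of (9) now gives, simultaneously for all ERMs,
$$R(\hat f)\le(q+5)2^{-s}+\frac{8\ln(|\mathcal S|/\delta)}{M}.\qquad∎$$

### B.5 Unrestricted Predictors (Proposition 1)

Given the training inputs, let $w_i(z)\propto P_{Z|X}(z|x_i)$ be weights that sum to 1. If all these probabilities vanish, put $w_1(z)=1$.

Over $\mathcal U$, the empirical risk can be minimized separately for each $z$. For the task $Y=X_j$, one ERM gives label 1 the probability $\sum_iw_i(z)\,x_{i,j}$, clipped to $[\tau,1-\tau]$. The weights do not depend on $j$.

Let $\mathrm{agr}(x,x')$ be the fraction of coordinates on which $x$ and $x'$ agree. On a test pair $(X,Z)$, the probability given to the correct label, averaged over $j$, is at most
$$\tau+\sum_iw_i(Z)\,\mathrm{agr}(x_i,X)\le\tau+\max_i\mathrm{agr}(x_i,X).$$
Each $\mathrm{agr}(x_i,X)-\frac12$ is centered and sub-Gaussian with variance proxy $1/(4n)$. So the expectation of the right side is at most
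$$\tau+\frac12+\sqrt{\frac{\ln M}{2n}}\le\frac{11}{16}.$$
For some $j$, the correct label therefore receives expected probability at most $11/16$. By Jensen's inequality, the expected risk on that task is at least
$$\ln\frac{1-\tau}{11/16}\Big/\ln\frac{1-\tau}{\tau}\ \ge\ \frac{\ln(15/11)}{\ln(1/\tau)}.\qquad∎$$
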